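\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{conv}[thm]{Convention}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\ag}{\mathsf{A}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\sk}{\mathsf{S}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\logic}[1]{\mathrm{L}_{#1}}
\newcommand{\ES}{\mathbf{ES}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Num}{\mathit{Num}}
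\newcommand{\Suc}{\mathit{Suc}}
\newcommand{\eps}{\mathrel{\varepsilon}}
\newcommand{\up}{{\boxplus}}
\newcommand{\dn}{{\boxminus}}

\title{Axiomatizing Epistemic Skills\\
\large Quantification over skill sets and the cost of common knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which of Liang and W\'ang's logics of epistemic skills
with quantifiers can be axiomatized. These logics express knowability and
forgettability by quantifying over all subsets of a countably infinite set of
skills. A finitary Hilbert system, written with Boolean skill terms, is shown
to be complete under this semantics for all the operators except common
knowledge. It is strongly complete for premises that name finitely many skill
sets. When updates name finite sets, the exact degree of validity is found for
each of the 1792 logics with a quantifier. Those without common knowledge are
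$\Sigma^0_1$-complete. Those with common knowledge are $\Pi^1_1$-complete or
$\Pi^2_1$-complete, according to an explicit criterion. Such a logic is
therefore recursively axiomatizable exactly when it lacks common knowledge.
The full logic is $\Pi^2_1$-complete, and one of its formulas is satisfiable
if and only if the continuum hypothesis holds.
\end{abstract}

\section{Introduction}

Epistemic logic \cite{FHMV} describes what agents know, and its dynamic
extensions describe what they can come to know. The second task calls for
quantification over updates, as in Arbitrary Public Announcement Logic
\cite{APAL}. That logic is undecidable \cite{FD}, and the search for a finitary
proof system has led to variants with a modified semantics \cite{BOS}.

\emph{Weighted epistemic logic} offers another account of knowability. Each
agent $a$ has a set $C(a)$ of \emph{epistemic skills}, each pair of worlds is
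labeled by the set $E(w,u)$ of skills that cannot tell them apart, and
\[
M,w\models K_a\phi \iff M,u\models\phi
\text{ for all $u$ with } C(a)\subseteq E(w,u).
\]
Liang and W\'ang \cite{LW} add four kinds of group knowledge, four updates of
skill sets, and quantifiers for arbitrary \emph{upskilling} ($\up_a$),
\emph{downskilling} ($\dn_a$) and \emph{reskilling} ($\Box_a$). The logics
without updates and quantifiers are decidable \cite{LW} and completely
axiomatized \cite{LWfield}. For the full logic, both decidability and
axiomatization are left open in \cite[Section~5]{LW}.

There is reason to expect that none of the quantified logics is axiomatizable.
The quantifiers range over the entire power set of an infinite set, and the
analogous quantifiers over sets of worlds destroy the axiomatizability of
modal logics as simple as K \cite{Fine}. This paper shows that the dividing
line is common knowledge.
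\begin{itemize}
\item \emph{Without common knowledge, first-order reasoning about skill sets is
complete.} We give a finitary system for all the other operators together, in
a language where knowledge may be indexed by Boolean skill terms. It is
strongly complete, for the original semantics, on premises that name finitely
many skill sets (Theorem~\ref{thm:complete}).
\item \emph{With common knowledge and any quantifier, no recursive
axiomatization exists.} For updates by finite sets, validity is
$\Pi^1_1$-complete for 440 of these logics and $\Pi^2_1$-complete for the
other 456, including the full logic (Theorem~\ref{thm:degrees}). In the latter
logics the validity of a single formula can depend on the continuum hypothesis
(Corollary~\ref{cor:ch}).
\end{itemize}
Both results also hold over the models that arise from datasets, where
knowledge satisfies S5, once the S5 axioms are added to the system.

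The positive result rests on two facts. First, a formula cannot distinguish
the algebra of all skill sets from a homomorphic image of it. Second, a
Boolean algebra of size at most the continuum, with countably many arbitrary
extra relations, has an elementary extension whose algebra is such an image
(Lemma~\ref{lem:quotient}). Common knowledge is not preserved under elementary
extensions. In its presence, the degree of a logic depends on whether the
remaining operators allow the power set to be collapsed onto a countable
algebra.

Several ingredients come from earlier work. Treating agents as variables is
the idea of term-modal logic \cite{FTV}, for which Kooi \cite{Kooi} studied
assignments. Our canonical structure uses the standard argument for the Barcan
formula \cite[Chapter~14]{HC}, and our unraveling adapts the path-based models
of \cite{FHV,LWfield}. The closest precedent we know for
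Lemma~\ref{lem:quotient} is in Ding's completeness proof for belief with
propositional quantifiers \cite{Ding}, which uses the first-order theory of
quotients of complete Boolean algebras. Here the algebra carries arbitrary
extra structure, which must be preserved too. The chain of subalgebras in our
proof is in the spirit of Koppelberg \cite{Kop77}. Common knowledge is known to
prevent axiomatization in first-order epistemic logic \cite{Wolter} and in
arbitrary arrow update logic \cite{Kuijer}. Fortin et al.\ \cite{FKTZ} proved
satisfiability of HyperCTL$^*$ to be $\Sigma^2_1$-complete by interpreting
third-order arithmetic, as we do by different means.

The paper is organized as follows. Section~\ref{sec:logics} defines the logics
and relates their models to algebraic structures. Section~\ref{sec:ax} presents
the axiomatization. Section~\ref{sec:ck} determines the degrees of the validity
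problems. Section~\ref{sec:disc} discusses what remains open.

\section{Logics}\label{sec:logics}

\begin{conv}\label{conv}
As in \cite{LW}, the sets $\pr$ of atomic propositions, $\ag$ of agents and
$\sk$ of skills are countably infinite, and a \emph{group} is a finite nonempty
set of agents. In statements about computability, the skill sets named in an
input formula are finite and given as lists. We work in ZFC and write
$\cont=2^{\aleph_0}$.
\end{conv}

\subsection{Syntax}

The full language of \cite{LW} is given by
\begin{align*}
\phi::={}& p\mid\neg\phi\mid(\phi\to\phi)\mid K_a\phi\mid C_G\phi\mid D_G\phi
\mid E_G\phi\mid F_G\phi\mid{}\\
&(+_S)_a\phi\mid(-_S)_a\phi\mid({=}_S)_a\phi\mid({\equiv}_b)_a\phi\mid
\up_a\phi\mid\dn_a\phi\mid\Box_a\phi,
\end{align*}
where $p\in\pr$, $a,b\in\ag$, $G$ is a group and $S\subseteq\sk$. The group
operators express common, distributed, mutual and field knowledge. The second
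line contains four \emph{updates} and three \emph{quantifiers}. For a
\emph{signature} $\Xi\subseteq\{C,D,E,F,+,-,{=},{\equiv},\up,\dn,\Box\}$, the
language $\lang_\Xi$ has the connectives, the operators $K_a$, and the
operators listed in $\Xi$. We write $\hat K$ for $\neg K\neg$.

The axiomatization also uses \emph{skill terms}
\[
t::=a\mid S\mid(t\cup t)\mid(t\cap t)\mid(t\setminus t).
\]
The sets $S$ occurring in terms or updates are called \emph{constants}. The
language $\lang^*$ has all the operators above except $C_G$, and has $K_t$ for
every term $t$. Each operator in the following table has an \emph{associated
term}.
\[
\begin{array}{c|ccccccc}
\text{operator}&K_t&D_G&F_G&(+_S)_a&(-_S)_a&({=}_S)_a&({\equiv}_b)_a\\\hline
\text{term}&t&\bigcup_{a\in G}a&\bigcap_{a\in G}a&a\cup S&a\setminus S&S&b
\end{array}
\]

\subsection{Semantics}

\begin{defi}
A \emph{model} is a tuple $M=(W,E,C,\beta)$ with $W\neq\emptyset$, an edge
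function $E:W\times W\to\wp(\sk)$, a \emph{capability function}
$C:\ag\to\wp(\sk)$ and a valuation $\beta:W\to\wp(\pr)$. It must satisfy
\emph{symmetry}, $E(w,u)=E(u,w)$, and \emph{positivity}: $E(w,u)=\sk$ implies
$w=u$. It is a \emph{dataset model} if $\{(w,u)\mid s\in E(w,u)\}$ is an
equivalence relation on $W$ for every skill $s$.
\end{defi}

In a dataset model, worlds are the rows of a table, skills are its columns, and
$E(w,u)$ lists the columns in which two rows agree (cf.\
\cite[Section~2.3]{LW}).

Let $t^C$ be the value of $t$ when each agent $a$ denotes $C(a)$. Let $C^{a=X}$
and $M^{a=X}$ result from changing $C(a)$ to $X$. Atoms and connectives are
interpreted as usual. Below, $t$ is the term associated with the operator $O$.
\[
\begin{array}{lcl}
M,w\models O\psi&\iff&M,u\models\psi\text{ whenever }t^C\subseteq E(w,u)
\quad(O=K_t,D_G,F_G)\\
M,w\models E_G\psi&\iff&M,w\models K_a\psi\text{ for all }a\in G\\
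M,w\models C_G\psi&\iff&M,w\models E_G^n\psi\text{ for all }n\geq1\\
M,w\models O\psi&\iff&M^{a=t^C},w\models\psi\quad(O\text{ an update of agent }a)\\
M,w\models\up_a\psi&\iff&M^{a=X},w\models\psi\text{ for all }X\supseteq C(a)\\
M,w\models\dn_a\psi&\iff&M^{a=X},w\models\psi\text{ for all }X\subseteq C(a)\\
M,w\models\Box_a\psi&\iff&M^{a=X},w\models\psi\text{ for all }X\subseteq\sk.
\end{array}
\]
We write $\Gamma\models\phi$ if $\phi$ holds at every world of every model at
which all of $\Gamma$ holds. The logic $\logic\Xi$ is the set of valid
$\lang_\Xi$-formulas. We call it \emph{recursively axiomatizable} if it is
recursively enumerable. This is the case exactly when it has a sound and
complete proof system with finite, effectively checkable proofs.

\subsection{Algebraic structures}

Throughout, $\Pi$ is a finite partition of $\sk$ whose cells are singletons or
infinite sets. Let $T$ be the union of its singleton cells, and $[\Pi]$ the
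Boolean algebra of unions of cells. A \emph{$\Pi$-formula} or \emph{$\Pi$-term}
is one whose constants lie in $[\Pi]$. Any finitely many constants lie in
$[\Pi]$ for some $\Pi$.

\begin{defi}\label{def:alg}
A \emph{$\Pi$-structure} is a tuple $N=(W,B,R,\iota,\beta)$, where
$W\neq\emptyset$, $B$ is a Boolean algebra, $R_x\subseteq W\times W$ for
$x\in B$, $\beta$ is a valuation, and:
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item each $R_x$ is symmetric, and $x\leq y$ implies $R_y\subseteq R_x$;
\item $R_0=W\times W$, and $R_1$ is contained in the identity;
\item $\iota:[\Pi]\to B$ is an embedding, and $\iota(\{s\})$ is an atom for each
$s\in T$.
\end{enumerate}
\end{defi}

An \emph{assignment} $g:\ag\to B$ gives each $\Pi$-term a value $t^g\in B$, with
constants interpreted by $\iota$. The relation $N,g,w\models\phi$ is defined by
the clauses above, with $g$ for $C$, with $(B,\leq)$ for
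$(\wp(\sk),\subseteq)$, and with $wR_{t^g}u$ for $t^C\subseteq E(w,u)$. Every
model is a $\Pi$-structure with an assignment: take $B=\wp(\sk)$ and
$R_X=\{(w,u)\mid X\subseteq E(w,u)\}$.

\subsection{From algebraic structures to models}

A monotone map $h$ between Boolean algebras is \emph{upward open} if every
$y\geq h(x)$ equals $h(x')$ for some $x'\geq x$. \emph{Downward open} is defined
dually. Both properties are preserved by composition, and surjective
homomorphisms have both. A monotone surjection always preserves $0$ and $1$.

\begin{defi}
Let $N$ be a $\Pi$-structure, $h:\wp(\sk)\to B$ a monotone surjection, and $\CC$
a set of capability functions. Then $h$ \emph{respects} a $\Pi$-formula $\phi$
\emph{on} $\CC$ if:
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item $h(t^C)=t^{h\circ C}$ for all $C\in\CC$ and all terms $t$ associated with
operators in $\phi$;
\item $h$ is upward open if $\up$ occurs in $\phi$, and downward open if $\dn$
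does;
\item $\CC$ is closed under the changes made by the updates and quantifiers in
$\phi$.
\end{enumerate}
\end{defi}

\begin{lem}[Unraveling]\label{lem:unravel}
Given such $N$ and $h$, there are $W',E,\beta'$ and a surjection
$\tail:W'\to W$ such that every $M_C=(W',E,C,\beta')$ is a model, and
\[
M_C,\sigma\models\phi\iff N,h\circ C,\tail(\sigma)\models\phi
\]
whenever $h$ respects $\phi$ on a set $\CC$ containing $C$. If all $R_x$ are
equivalence relations, the $M_C$ can be taken to be dataset models.
\end{lem}
\begin{proof}
Let $W'$ consist of the sequences
$\sigma=\langle w_0,X_1,w_1,\dots,X_n,w_n\rangle$, $n\geq0$, with
$X_i\subsetneq\sk$ and $w_{i-1}R_{h(X_i)}w_i$. Put $\tail(\sigma)=w_n$ and
$\beta'=\beta\circ\tail$. View $W'$ as a forest in which $\sigma$ is joined to
its extension $\sigma Xu$ by an edge labeled $X$. For adjacent $\sigma,\tau$,
let $E(\sigma,\tau)$ be the label of their edge. Let $E(\sigma,\sigma)=\sk$ if
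$\tail(\sigma)R_1\tail(\sigma)$. All other values of $E$ are $\emptyset$.
Symmetry and positivity are clear. We claim that for all $X\subseteq\sk$,
\begin{equation}\label{eq:bm}
\{\tail(\tau)\mid X\subseteq E(\sigma,\tau)\}
=\{u\mid\tail(\sigma)R_{h(X)}u\}.
\end{equation}
\emph{Left to right.} For $X=\emptyset$, use (A2). Otherwise either
$\tau=\sigma$ and the tail has an $R_1$-loop, or $\tau$ is adjacent to $\sigma$
with a label $Y\supseteq X$. In both cases (A1) applies.
\emph{Right to left.} If $X\neq\sk$, take $\tau=\sigma Xu$. If $X=\sk$, then
$u=\tail(\sigma)$ by (A2), and we take $\tau=\sigma$.

Now use induction on the subformulas of $\phi$, for all $C\in\CC$ and all
$\sigma$ at once. The cases $K_t,D_G,F_G,E_G$ follow from \eqref{eq:bm} and
(H1), and $C_G$ follows by iterating \eqref{eq:bm}. For the other cases, note
that $h\circ C^{a=X}=(h\circ C)^{a=h(X)}$, and that the induction hypothesis
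applies by (H3). Updates then follow from (H1), and $\Box_a$ from surjectivity.
By (H2), $h$ maps the supersets of $C(a)$ onto the elements above $h(C(a))$
when $\up_a$ occurs. This gives the case $\up_a$, and $\dn_a$ is dual.

If all $R_x$ are equivalence relations, define $E(\sigma,\tau)$ instead as the
intersection of the labels on the path from $\sigma$ to $\tau$. This is $\sk$
for $\sigma=\tau$, and is taken to be $\emptyset$ if there is no path. The result
is a dataset model, and \eqref{eq:bm} still holds by reflexivity and
transitivity of $R_{h(X)}$.
\end{proof}

The maps $h$ will be built one cell at a time. For $P\in\Pi$, let $B_P$ be the
Boolean algebra $\{x\in B\mid x\leq\iota(P)\}$.

\begin{lem}[Gluing]\label{lem:glue}
Let $h_P:\wp(P)\to B_P$ be a monotone surjection for each infinite cell $P$,
and the unique isomorphism for each singleton cell. Then
$h(X)=\bigvee_{P\in\Pi}h_P(X\cap P)$ is a monotone surjection that extends
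$\iota$ and satisfies \textup{(H1)} for all four updates. If every $h_P$
preserves binary joins, preserves binary meets, is upward open, or is downward
open, then $h$ has the same property.
\end{lem}
\begin{proof}
Under $\wp(\sk)\cong\prod_P\wp(P)$ and $B\cong\prod_PB_P$, the map $h$ is the
product of the $h_P$. Each assertion can therefore be checked coordinatewise.
For the updates, note that every coordinate of a constant is $0$ or $1$.
\end{proof}

\section{Axiomatization without Common Knowledge}\label{sec:ax}

This section presents a system $\ES$ for $\lang^*$. Its completeness proof
follows the roadmap
\[
\boxed{\begin{array}{c}\text{consistent}\\\text{set}\end{array}}
\xrightarrow{\text{Lemma \ref{lem:canon}}}
\boxed{\begin{array}{c}\text{algebraic}\\\text{structure}\end{array}}
\xrightarrow{\text{Lemma \ref{lem:quotient}}}
\boxed{\begin{array}{c}\text{structure over a}\\
\text{quotient of }\wp(\sk)\end{array}}
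\xrightarrow{\text{Lemma \ref{lem:unravel}}}
\boxed{\text{model}}
\]

\subsection{The axiomatic system}

A \emph{core formula} is built from atoms by $\neg$, $\to$, $K_t$ and $\Box_a$.
In core formulas, agents behave as variables and $\Box_a$ binds $a$. We write
$\phi[t/a]$ for substitution at the free occurrences of $a$, with bound agents
renamed to avoid capture. The system is given in Table~\ref{tbl:es}. As usual,
$\Gamma\vdash\phi$ means that $\bigwedge\Gamma_0\to\phi$ is derivable for some
finite $\Gamma_0\subseteq\Gamma$. Core formulas that differ only in the names
of bound agents are provably equivalent, and we do not distinguish them. The
system $\ES5$ adds $K_t\phi\to\phi$ and $K_t\phi\to K_tK_t\phi$.

\begin{table}[ht]
\centering
\caption{The system $\ES$. Outside the first block, $\phi$ and $\psi$ are core
formulas.}\label{tbl:es}
\smallskip
\begin{tabular}{lll}
\toprule
PC&propositional tautologies and modus ponens\\
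RE&replacement of provably equivalent subformulas\\
\midrule
K&$K_t(\phi\to\psi)\to(K_t\phi\to K_t\psi)$\\
B&$\phi\to K_t\hat K_t\phi$\\
Mon&$K_t\phi\to K_{t'}\phi$&if $t^C\subseteq t'^C$ for all $C$\\
U&$K_\emptyset\phi\to(\phi\wedge K_\emptyset K_\emptyset\phi)$\\
Pos&$\phi\to K_\sk\phi$\\
Nec&from $\phi$ infer $K_t\phi$\\
\midrule
Inst&$\Box_a\phi\to\phi[t/a]$\\
Bar&$\Box_aK_t\phi\to K_t\Box_a\phi$&$a$ not in $t$\\
Fin&$\phi[t/a]\to\bigvee_{U\subseteq S}\phi[(t\setminus S)\cup U/a]$&$S$ finite\\
Gen&from $\psi\to\phi$ infer $\psi\to\Box_a\phi$&$a$ not free in $\psi$\\
\midrule
RG&$O\phi\lra K_t\phi$&$O=D_G,F_G$, with term $t$\\
RM&$E_G\phi\lra\bigwedge_{a\in G}K_a\phi$\\
RU&$O\phi\lra\phi[t/a]$&$O$ an update of $a$, with term $t$\\
R$\up$&$\up_a\phi\lra\Box_b(\phi[a\cup b/a])$&$b\neq a$, $b$ not in $\phi$\\
R$\dn$&$\dn_a\phi\lra\Box_b(\phi[a\setminus b/a])$&$b\neq a$, $b$ not in $\phi$\\
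\bottomrule
\end{tabular}
\end{table}

\begin{lem}\label{lem:sound}
$\ES$ is sound for models and $\ES5$ for dataset models. Every $\Pi$-formula of
$\lang^*$ is equivalent to a core $\Pi$-formula, by a derivation consisting of
$\Pi$-formulas.
\end{lem}
\begin{proof}
Induction on core formulas shows that $M,w\models\phi[t/a]$ iff
$M^{a=t^C},w\models\phi$. This gives Inst, RU, R$\up$ and R$\dn$. It also gives
Fin, by taking $U=t^C\cap S$. Axiom B follows from symmetry and Pos from
positivity. Axiom U holds because $K_\emptyset$ ranges over all worlds. The
remaining axioms and rules are immediate. For the second claim, repeatedly
remove an innermost non-core operator, using RE and the last block of the
table.
\end{proof}

\subsection{The canonical structure}

Fix $\Pi$. In this subsection formulas are core $\Pi$-formulas, and consistency
refers to derivations consisting of $\Pi$-formulas. The language is countable.

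\begin{lem}\label{lem:canon}
Every $\ES$-consistent set $\Gamma$ is satisfied in a $\Pi$-structure of size at
most $\cont$. If $\Gamma$ is $\ES5$-consistent, all $R_x$ can be taken to be
equivalence relations.
\end{lem}
\begin{proof}
Call a maximal consistent set $\Delta$ \emph{witnessed} if for each formula
$\Box_a\chi$ it contains $\chi[b/a]\to\Box_a\chi$ for some agent $b$. After an
injective renaming we may assume that infinitely many agents are absent from
$\Gamma$. The usual Henkin construction, using Gen, then extends $\Gamma$ to a
witnessed set $\Delta_0$.

\emph{Successors.} Suppose $\Delta$ is witnessed and $\hat K_t\psi\in\Delta$. We
find a witnessed set containing $\psi$ and $\{\eta\mid K_t\eta\in\Delta\}$.
Enumerate the formulas of the form $\Box_a\chi$. Put $\psi_0=\psi$. For the
$n$th such formula, put
\[
\psi_{n+1}=\psi_n\wedge(\chi[b/a]\to\Box_a\chi),
\]
with $b$ chosen so that $\hat K_t\psi_{n+1}\in\Delta$. To see that $b$ exists,
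suppose otherwise. Take a fresh agent $c$ and let $\delta$ be
$\psi_n\to(\chi[c/a]\wedge\neg\Box_a\chi)$. Then $K_t\delta[b/c]\in\Delta$ for
all $b$. Since $\Delta$ is witnessed, $\Box_cK_t\delta\in\Delta$, and so
$K_t\Box_c\delta\in\Delta$ by Bar. But Inst and Gen give
$\vdash\Box_c\delta\to\neg\psi_n$, contradicting $\hat K_t\psi_n\in\Delta$. By K
and Nec, the set $\{\eta\mid K_t\eta\in\Delta\}\cup\{\psi_n\mid n\in\N\}$ is
consistent, and any maximal consistent extension of it is witnessed.

\emph{The algebra.} Call a $\Pi$-term $t$ \emph{settled} if $t^C\cap T$ does not
depend on $C$. Constants and the terms $(a\setminus T)\cup U$ with $U\subseteq T$
are settled, and settled terms are closed under the three operations. Identify
two terms if they have the same value under every $C$. The classes $[t]$ of
settled terms form a countable Boolean algebra $B$, and $\iota(S)=[S]$ is an
embedding. If $s\in T$ and $[t]\leq[\{s\}]$, then $t^C=t^C\cap T$ is constant.
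Thus (A3) holds. For witnessed $\Delta$ we have
\begin{equation}\label{eq:q}
\Box_a\chi\in\Delta\iff\chi[t/a]\in\Delta\text{ for all settled }t.
\end{equation}
One direction is Inst. Conversely, if $\Box_a\chi\notin\Delta$, then
$\neg\chi[b/a]\in\Delta$ for some $b$. By Fin,
$\neg\chi[(b\setminus T)\cup U/a]\in\Delta$ for some $U\subseteq T$.

\emph{The structure.} For witnessed sets, let $\Delta R_{[t]}\Delta'$ mean that
$\{\eta\mid K_t\eta\in\Delta\}\subseteq\Delta'$. By Mon this is well defined and
antitone in $[t]$. By B it is symmetric. By U the relation $R_0$ is an
equivalence, and by Pos the relation $R_1$ is contained in the identity. Let
$W$ be the $R_0$-class of $\Delta_0$, which is closed under every $R_x$, and put
$\beta(\Delta)=\Delta\cap\pr$. This defines a $\Pi$-structure $N$ of size at
most $\cont$. In $\ES5$, every $R_x$ is also reflexive and transitive.

Let $\theta$ map agents to settled terms. Put $g_\theta(a)=[\theta(a)]$, and let
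$\phi\theta$ denote simultaneous substitution. Then $t^{g_\theta}=[t\theta]$,
and induction on $\phi$, for all $\theta$ at once, gives
\begin{equation}\label{eq:truth}
N,g_\theta,\Delta\models\phi\iff\phi\theta\in\Delta.
\end{equation}
The step for $K_t$ uses the successors constructed above, and the step for
$\Box_a$ uses \eqref{eq:q}.

\emph{The assignment.} For $\bar U=(U_a)_a\in\wp(T)^\ag$, let
$\theta_{\bar U}(a)=(a\setminus T)\cup U_a$. For $\phi\in\Delta_0$, let
$Z_\phi=\{\bar U\mid\phi\theta_{\bar U}\in\Delta_0\}$. Applying Fin once for
each free agent of $\phi$ shows that $Z_\phi\neq\emptyset$. Each $Z_\phi$
depends on finitely many coordinates, and
$Z_{\phi\wedge\psi}=Z_\phi\cap Z_\psi$. Since $\wp(T)^\ag$ is compact, some
$\bar U$ lies in all the $Z_\phi$. By \eqref{eq:truth}, $\Gamma$ holds at
$\Delta_0$ under $g_{\theta_{\bar U}}$.
\end{proof}

\subsection{Quotients of the power set}

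The canonical algebra is countably infinite, and no such algebra is a
homomorphic image of $\wp(\sk)$. The next lemma removes this obstacle. It uses
three classical facts, which can be found in \cite{Kop89,Jech}.
\begin{itemize}
\item A homomorphism from a subalgebra of a Boolean algebra $A$ into a complete
Boolean algebra extends to $A$ (Sikorski).
\item $\wp(\N)$ has a free subalgebra on $\cont$ generators
(Fichtenholz--Kantorovich).
\item The events of a probability space, modulo null events, form a complete
Boolean algebra.
\end{itemize}

\begin{lem}\label{lem:quotient}
Let $N$ be a many-sorted first-order structure of size at most $\cont$ in a
countable language, one of whose sorts is a nontrivial Boolean algebra $B(N)$.
Then $N$ has an elementary extension $N'$ such that $B(N')$ is a homomorphic
image of $\wp(\N)$.
\end{lem}
\begin{proof}
Toss independent fair coins indexed by $\omega_1\times\cont$, and let $A$ be the
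product $\sigma$-algebra modulo null events. For $\alpha<\omega_1$, let
$A_\alpha$ be the subalgebra given by the $\sigma$-algebra of the coins in
$\alpha\times\cont$. Every event depends on countably many coins, so
$A=\bigcup_{\alpha<\omega_1}A_\alpha$ and $|A|=\cont$. Map a free subalgebra of
$\wp(\N)$ onto $A$. Since $A$ is complete, this map extends to $\wp(\N)$. It
therefore suffices to map $A$ onto $B(N')$.

\emph{Claim.} Let $A'\subseteq A''$ be subalgebras of $A$, let $L\succeq N$ have
size at most $\cont$, and let $f:A'\to B(L)$ be a homomorphism. Then $f$ extends
to a homomorphism $A''\to B(L')$ for some $L'\succeq L$ of size at most $\cont$.

To prove this, add to the elementary diagram of $L$ new constants $c_x$ for
$x\in A''$ and the sentences
\[
c_{x\vee y}=c_x\vee c_y,\quad c_{\neg x}=\neg c_x\quad(x,y\in A''),\qquad
c_x=f(x)\quad(x\in A').
\]
A finite part of this theory mentions only constants $c_x$ with $x$ in some
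finite subalgebra $F\subseteq A''$. The algebra $f[F\cap A']$ is finite, hence
complete, so the restriction of $f$ to $F\cap A'$ extends to $F$. That finite
part is thus satisfied in $L$. Compactness and the L\"owenheim--Skolem theorem
give the claim.

We now construct an elementary chain $(N_\alpha)_{\alpha<\omega_1}$ of
structures of size at most $\cont$, and an increasing chain of homomorphisms
$f_\alpha:A_\alpha\to B(N_\alpha)$, such that the image of $f_{\alpha+1}$
includes $B(N_\alpha)$. Start with $N_0=N$ and the unique homomorphism on
$A_0=\{0,1\}$. At a limit $\alpha$, take unions and apply the claim to
$\bigcup_{\gamma<\alpha}A_\gamma\subseteq A_\alpha$.

At a successor step, let $e_\xi$ be the event that coin $(\alpha,\xi)$ shows
heads. Let $A'\subseteq A_{\alpha+1}$ be the Boolean subalgebra generated by
$A_\alpha$ and the $e_\xi$. By independence, every nonzero member of $A_\alpha$
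is compatible with every outcome of finitely many of these coins. Hence $A'$ is
freely generated over $A_\alpha$ by the $e_\xi$. We may therefore extend
$f_\alpha$ to $A'$ so that the images of the $e_\xi$ enumerate $B(N_\alpha)$.
The claim, applied to $A'\subseteq A_{\alpha+1}$, gives $N_{\alpha+1}$ and
$f_{\alpha+1}$.

Finally, $N'=\bigcup_\alpha N_\alpha$ is an elementary extension of $N$, and
$\bigcup_\alpha f_\alpha$ maps $A$ onto $B(N')$.
\end{proof}

\subsection{Completeness}

\begin{thm}\label{thm:complete}
Let $\Gamma\cup\{\phi\}\subseteq\lang^*$ contain only finitely many distinct
constants. Then $\Gamma\models\phi$ if and only if $\Gamma\vdash\phi$ in $\ES$.
If all these formulas are $\Pi$-formulas, the derivation can consist of
$\Pi$-formulas. The same holds for $\ES5$ over dataset models.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:sound}, it suffices to satisfy each consistent set of core
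$\Pi$-formulas in a model. Lemma~\ref{lem:canon} satisfies it at some $N,g,w$.
View $N$ as a first-order structure with sorts $W$ and $B$, a ternary relation
$R$, constants for the values of $\iota$, and a unary predicate for each atomic
proposition. Conditions (A1)--(A3) are first-order. So are the truth condition
of each core formula and the condition that all $R_x$ are equivalence
relations. All of these pass to the extension $N'$ of
Lemma~\ref{lem:quotient}. Let $B'$ be its algebra.

For each infinite cell $P$, compose the surjective homomorphisms
$\wp(P)\cong\wp(\N)\to B'\to B'_P$, the last being $x\mapsto x\wedge\iota(P)$.
Lemma~\ref{lem:glue} yields a surjective homomorphism $h:\wp(\sk)\to B'$
extending $\iota$. It respects every $\Pi$-formula on the set of all capability
functions. Choose $C$ with $h\circ C=g$ and apply Lemma~\ref{lem:unravel}.
\end{proof}

\begin{cor}\label{cor:re}
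If $C\notin\Xi$, then $\logic\Xi$ (with finite constants) is recursively
axiomatizable. The same holds over dataset models.
\end{cor}
\begin{proof}
Given $\phi$, let $\Pi$ consist of the singletons of the skills it mentions and
the set of all other skills. The side condition of Mon is decided by a truth
table on each cell. Derivations consisting of $\Pi$-formulas can therefore be
enumerated, uniformly in $\phi$.
\end{proof}

\begin{rem}
The restriction on constants in Theorem~\ref{thm:complete} is necessary for any
finitary system. Let $\sk=\{s_0,s_1,\dots\}$ and consider
\[
\{p,\neg K_ap\}\cup\{K_aq_n\wedge\neg(-_{\{s_n\}})_aK_aq_n\mid n\in\N\}.
\]
The second part forces $C(a)=\sk$, so the set is unsatisfiable by positivity.
The formulas with $n\leq m$ are satisfiable together with $p$ and $\neg K_ap$.
Take $C(a)=X=\{s_0,\dots,s_m\}$. Give a $p$-world an edge labeled $X$ to a world
satisfying $\neg p$ and all $q_n$, and edges labeled $X\setminus\{s_n\}$ to
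worlds refuting $q_n$.
\end{rem}

\begin{rem}
Liang and W\'ang \cite[Section~5]{LW} also propose learning operators
$(\cup_b)_a$, $(\cap_b)_a$ and $(\setminus_b)_a$. These are updates with
associated terms $a\cup b$, $a\cap b$ and $a\setminus b$, so RU and
Theorem~\ref{thm:complete} cover them unchanged. With them $K_t$ is definable,
by computing $t$ step by step in fresh agents.
\end{rem}

\section{Complexity of the Validity Problem}\label{sec:ck}

A set of numbers is $\Sigma^1_1$ if it is defined by a formula
$\exists Z_1\dots\exists Z_k\,\psi$, where the $Z_i$ range over relations on
$\N$ and $\psi$ is arithmetical. It is $\Sigma^2_1$ if the $Z_i$ range over
relations on $\wp(\N)$ and $\psi$ may quantify over numbers and sets of numbers.
The complementary classes are $\Pi^1_1$ and $\Pi^2_1$. Hardness refers to
computable many-one reductions. We work with satisfiability, and the following
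condition turns out to separate the two degrees.

\begin{defi}
A signature $\Xi$ is \emph{rich} if it contains one of the following:
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item $D$, $F$ and a quantifier;
\item $D$, $\dn$ and one of ${\equiv},\up,\Box$;
\item $F$, $\up$ and one of ${\equiv},{=},\dn,\Box$.
\end{enumerate}
\end{defi}

\subsection{Upper bounds}

\begin{lem}\label{lem:small}
A satisfiable $\Pi$-formula is satisfied in a countable $\Pi$-structure, and in
a model with at most $\cont$ worlds. Satisfiability for every $\lang_\Xi$ is in
$\Sigma^2_1$.
\end{lem}
\begin{proof}
Let $M,w\models\phi$, and let $a_1,\dots,a_m$ be the agents of $\phi$. Choose
$W'\subseteq W$ containing $w$, and a subalgebra $B\subseteq\wp(\sk)$ containing
$[\Pi]$ and all $C(a_i)$, with the following closure property. Suppose a
subformula beginning with a knowledge operator or a quantifier is false in $M$
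at a world of $W'$, when the $a_i$ are given values in $B$. Then some world or
finite path refuting it lies in $W'$, or, for a quantifier, some skill set
refuting it lies in $B$.

Closing off in $\omega$ steps makes $W'$ and $B$ countable. Starting instead
with $B=\wp(\sk)$ gives $|W'|\leq\cont$. In both cases induction shows that the
restriction to $W'$ and $B$ preserves the truth values of all subformulas.

In the second case, code worlds by subsets of $\N$. The model and a table of
truth values, indexed by subformulas, worlds and $m$-tuples of skill sets, are
then coded by relations on $\wp(\N)$. The conditions on the model and the truth
clauses quantify only over numbers, worlds, finite paths and skill sets. This
gives a $\Sigma^2_1$ definition of satisfiability.
\end{proof}

For signatures that are not rich, we show that every countable structure can
be turned back into a model. This requires maps that keep only part of the
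Boolean structure.

\begin{lem}\label{lem:maps}
For every countable Boolean algebra $B$ and each of the following conditions,
some monotone surjection $h:\wp(\N)\to B$ satisfies it:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $h$ preserves binary joins and is upward open;
\item $h$ preserves binary meets and is downward open;
\item $h$ is both upward and downward open.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $B=\{b_n\mid n\in\N\}$. Put $h(X)=\bigvee_{n\in X}b_n$ for finite $X$,
and $h(X)=1$ for infinite $X$. This preserves binary joins, and $h(X)\leq b_n$
implies $h(X\cup\{n\})=b_n$.

(b) Take $X\mapsto\neg h(\N\setminus X)$, with $h$ as in (a).

(c) Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers, and
let $H=\prod_n\wp(\{1,\dots,2n\})/\mathcal U$. This is a homomorphic image of
$\wp(\N)$, so it suffices to define $h$ on $H$. For $x\in H$, represented by
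$(x_n)$, let
\[
\rk(x)=\lim\nolimits_{\mathcal U}(|x_n|-n)\in\mathbb Z\cup\{-\infty,+\infty\}.
\]
Call $x$ \emph{low}, \emph{middle} or \emph{high} according as $\rk(x)$ is
$-\infty$, finite or $+\infty$. Divide the middle elements into \emph{classes},
putting two in the same class if their symmetric difference is a finite join
of atoms. Classes are closed under adding or removing an atom. Comparable
middle elements $x\leq y$ lie in the same class, since $y\setminus x$ consists
of $\rk(y)-\rk(x)$ atoms.

Every low $x$ lies below members of $\cont$ classes. Indeed, $d_n=n-|x_n|$ tends
to infinity along $\mathcal U$. When $d_n>0$, the complement of $x_n$ has
$n+d_n\geq2d_n$ elements. For $\lambda\in[0,1]$, add to $x_n$ the elements in
positions $\lfloor\lambda d_n\rfloor+1,\dots,\lfloor\lambda d_n\rfloor+d_n$ of
that complement. This gives an element of rank $0$. For distinct values of
$\lambda$, the sizes of the symmetric differences tend to infinity along
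$\mathcal U$, so the classes differ. By complementation, every high element lies
above members of $\cont$ classes.

Since $|H|\leq\cont$, a recursion of length at most $\cont$ assigns to each low
or high $x$ a comparable middle element $z_x$, with all the $z_x$ in different
classes. Give each class a \emph{base point} $z$ and an \emph{initial value}
$b_z\in B$. If the class contains some $z_x$, take $z=z_x$, with $b_z=0$ for low
$x$ and $b_z=1$ for high $x$. Otherwise choose them arbitrarily.

Fix a class with base point $z$. Infinitely many atoms lie below $z$, and
infinitely many below $\neg z$. We can therefore order the atoms of $H$ linearly
and give them labels $\ell(e)\in B$ so that, for each $b\in B$, the atoms
labeled $b$ below $z$ are unbounded in the order, as are those labeled $b$
below $\neg z$. (Place a suitably labeled $\omega$-sequence of atoms after all
the others.) Define monotone maps $f_e:B\to B$ by
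\[
f_e(b)=b\vee\ell(e)\ \text{ if }e\leq\neg z,\qquad
f_e(b)=b\wedge\ell(e)\ \text{ if }e\leq z.
\]
For $x$ in the class, list the atoms below $x\mathbin\triangle z$ in increasing
order as $e_1,\dots,e_k$, and put
\[
h(x)=f_{e_k}(\cdots f_{e_1}(b_z)\cdots).
\]
Finally, put $h=0$ on low elements and $h=1$ on high elements.

Adding an atom to a middle $x$ either inserts a map $f_e\geq\mathrm{id}$ into
this composition or deletes a map $f_e\leq\mathrm{id}$ from it. So $h$ is
monotone on each class. Since $\rk$ is monotone and comparable middle elements
share a class, $h$ is monotone on $H$.

To see that $h$ is upward open, let $b\geq h(x)$. If $x$ is high, then $b=h(x)$.
If $x$ is middle, choose an atom $e\leq\neg z$ labeled $b$ and later than
$e_1,\dots,e_k$. Then $h(x\vee e)=h(x)\vee b=b$. If $x$ is low, first pass to
$z_x\geq x$, which has value $0$, and apply the middle case. Downward openness
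is dual. Surjectivity follows from upward openness at $0$.
\end{proof}

\begin{lem}\label{lem:poor}
If $\Xi$ contains a quantifier and is not rich, then satisfiability for
$\lang_\Xi$ is in $\Sigma^1_1$.
\end{lem}
\begin{proof}
Given $\phi$, let $T$ be the finite set of skills it mentions, and let $\Pi$
consist of their singletons and $P=\sk\setminus T$. The existence of a countable
$\Pi$-structure with a truth table satisfying $\phi$ is a $\Sigma^1_1$
condition. By Lemma~\ref{lem:small}, it remains to show that $N,g,w\models\phi$
for a countable $N$ implies that $\phi$ has a model.

Let $a_1,\dots,a_m$, with $m\geq1$, include the agents of $\phi$. We choose
$h_P:\wp(P)\to B_P$ and $\CC$ so that the glued map $h$ of
Lemma~\ref{lem:glue} respects $\phi$ on $\CC$, and so that some $C\in\CC$ has
$h(C(a_i))=g(a_i)$ for all $i$. Lemma~\ref{lem:unravel} then gives the model.
Since $\Xi$ is not rich, it does not contain both $D$ and $F$, and one of five
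cases applies.

\emph{Cases 1--3: $\Xi$ omits both $F$ and $\dn$, or both $D$ and $\up$, or both
$D$ and $F$.} Take $h_P$ from Lemma~\ref{lem:maps}(a), (b) or (c), respectively,
and let $\CC$ contain all capability functions.

\emph{Case 4: $\Xi\subseteq\{C,D,E,+,-,{=},\dn\}$.} Split $P$ into infinite sets
$P_1,\dots,P_m$. Take downward open monotone surjections
$k_i:\wp(P_i)\to B_P$, and put
\[
h_P(X)=\bigvee_ik_i(X\cap P_i),\qquad
\CC=\{C\mid C(a_i)\subseteq T\cup P_i\text{ for all }i\}.
\]
Then $h_P$ is a monotone surjection. It is downward open: given $y\leq h_P(X)$,
shrink each $X\cap P_i$ to a set of value $y\wedge k_i(X\cap P_i)$. The set
$\CC$ is closed under $\dn$, and under $+,-,{=}$ with constants contained in
$T$. For $C\in\CC$, distinct agents use distinct parts $P_i$, so
$h(\bigcup_{a\in G}C(a))=\bigvee_{a\in G}h(C(a))$ for the groups $G$ of $\phi$.
This is (H1) for $D_G$. Since each $k_i$ is onto, the required $C\in\CC$ exists.

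\emph{Case 5: $\Xi\subseteq\{C,E,F,+,-,\up\}$.} Take upward open $k_i$, and put
\[
h_P(X)=\bigwedge_ik_i(X\cap P_i),\qquad
\CC=\{C\mid C(a_i)\supseteq P\setminus P_i\text{ for all }i\}.
\]
The set $\CC$ is closed under $\up$, and under $+,-$ with constants contained in
$T$. The remaining checks are dual to Case~4.
\end{proof}

\subsection{Lower bounds: reduction from arithmetic}

A skill set will be represented by the set of worlds at which it suffices for
knowing whether an atom $r$ holds. First-order variables range over these
sets, and common knowledge forces the numbers among them to be standard.

Consider first-order sentences with equality, a binary symbol $\sqsubseteq$, and
finitely many further relation symbols, which we call \emph{predicates}. The
predicates include a unary $\Num$, a binary $\varepsilon$, and symbols for the
graphs of zero, successor ($\Suc$), addition and multiplication. Let $\theta_0$
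be a sentence saying that:
\begin{itemize}
\item $\Num$ with these operations is a model of Robinson arithmetic;
\item $x\sqsubseteq y$ holds iff $n\eps x$ implies $n\eps y$ for all $n$ in
$\Num$;
\item some element has no numbers as $\varepsilon$-members, some element has all
of them, and any one number can be added to or removed from any element.
\end{itemize}
A structure is \emph{full} if its domain is $\wp(\N)$, $\sqsubseteq$ is
inclusion, the number $k$ is represented by $[k,\infty)$ with the usual
arithmetic, and $[k,\infty)\eps A$ holds iff $k\in A$. Any other predicates are
arbitrary. Full structures satisfy $\theta_0$.

\begin{defi}[Rewriting]
Fix a quantifier $Q\in\{\up,\dn,\Box\}$ and a sentence $\theta$ in which no
variable is quantified twice. Regard the variables of $\theta$ as agents. Let
$a,b,c,d$ be four further agents, and let $V$ consist of $a$, $b$ and the
variables. Take distinct atoms $r,e,q_1,q_2,\dots$, and an atom $p_P$ for each
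predicate $P$. For $x\in V$, put
\[
\kappa_x=K_xr\vee K_x\neg r,
\]
and define $\kappa_D,\kappa_F$ likewise with $D_{\{a,b\}},F_{\{a,b\}}$ in place
of $K_x$. Write $C_{cd}$ for $C_{\{c,d\}}$. The translation $\sharp$ commutes
with the connectives, replaces $\forall x$ by $Q_x$, and sets
\begin{gather*}
(x\sqsubseteq y)^\sharp=C_{cd}(\kappa_x\to\kappa_y),\qquad
(x=y)^\sharp=C_{cd}(\kappa_x\lra\kappa_y),\\
P(x_1,\dots,x_k)^\sharp=
\hat K_cK_d\Bigl(p_P\wedge\bigwedge_{i\leq k}(q_i\lra\kappa_{x_i})\Bigr).
\end{gather*}
The formula $\rho(\theta)\in\lang_{\{C,Q\}}$ is the conjunction of
$\theta^\sharp$ and the following:
\begin{align*}
&Q_x\neg Q_y\neg(x=y)^\sharp\quad\text{for all distinct }x,y\in V,
\tag{$\mu_1$}\\
&\neg e\wedge Q_a\bigl(\Num(a)^\sharp\to\neg C_{cd}\neg(e\wedge\kappa_a)\bigr),
\tag{$\mu_2$}\\
&Q_aQ_b\Bigl(\Suc(a,b)^\sharp\to C_{cd}\bigl((e\wedge\kappa_b)\to
K_c(e\wedge\kappa_a)\wedge K_d(e\wedge\kappa_a)\bigr)\Bigr).\tag{$\mu_3$}
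\end{align*}
For rich signatures we also use some of these formulas:
\begin{align*}
\mu_\cup&=Q_aQ_bC_{cd}\bigl(\kappa_D\lra(\kappa_a\vee\kappa_b)\bigr),&
\mu_\downarrow&=Q_aQ_b\bigl((b\sqsubseteq a)^\sharp\to
\neg\dn_a\neg(a=b)^\sharp\bigr),\\
\mu_\cap&=Q_aQ_bC_{cd}\bigl(\kappa_F\lra(\kappa_a\wedge\kappa_b)\bigr),&
\mu_\uparrow&=Q_aQ_b\bigl((a\sqsubseteq b)^\sharp\to
\neg\up_a\neg(a=b)^\sharp\bigr).
\end{align*}
\end{defi}

\begin{lem}[Encoding]\label{lem:enc}
If $\theta$ holds in a full structure, then $\rho(\theta)$, $\mu_\cup$,
$\mu_\cap$, $\mu_\downarrow$ and $\mu_\uparrow$ hold together at a world of a
dataset model with $C(a)=C(b)$.
\end{lem}
\begin{proof}
The \emph{nodes} are the integers $n\geq-1$ and the triples $(P,\bar A,n)$, where
$\bar A$ is a tuple satisfying the predicate $P$ and $n\in\N$. Give them indices
$\nu(n)=\max(n,0)$ and $\nu(P,\bar A,n)=n$. Define two partitions of the nodes:
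\begin{itemize}
\item the $c$-classes are $\{0,1\},\{2,3\},\dots$, and one class consisting of
$-1$ and all triples;
\item the $d$-classes are $\{-1,0\},\{1,2\},\dots$, and the \emph{blocks}
$\{(P,\bar A,n)\mid n\in\N\}$.
\end{itemize}
The worlds are the pairs $(o,i)$ with $o$ a node and $i\in\{0,1\}$. List $\sk$
without repetition as $s_c,s_d,s_0,s_1,\dots$. The set $E((o,i),(o',i'))$
contains $s_c$ iff $o,o'$ share a $c$-class, and $s_d$ iff they share a
$d$-class. It contains $s_n$ iff $o=o'$ and either $i=i'$ or $n\neq\nu(o)$. Each
skill defines an equivalence relation. The skill $s_{\nu(o)}$ separates $(o,i)$
from every other world, so positivity holds.

Let $r$ hold where $i=1$, and $e$ over the integer nodes $n\geq0$. Let $p_P$ hold
over the triples beginning with $P$, and $q_j$ over the triples $(P,\bar A,n)$
with $n\in A_j$. Put $C(c)=\{s_c\}$ and $C(d)=\{s_d\}$. Give all other agents
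$\sk$ if $Q=\dn$, and $\emptyset$ otherwise. Then each $Q_x$ with $x\in V$
initially ranges over all skill sets. Let $w=(-1,0)$. Every world is reachable
from $w$ by $c$- and $d$-steps.

Put $\pi(X)=\{n\in\N\mid s_n\in X\}$. At $(o,i)$, an agent with skill set $X$
sees only $(o,i)$ if $\nu(o)\in\pi(X)$. Otherwise she sees both $(o,0)$ and
$(o,1)$. Hence, when $x$ has skill set $X$,
\[
\kappa_x\text{ holds at }(o,i)\iff\nu(o)\in\pi(X).
\]
Since every index occurs, $(x\sqsubseteq y)^\sharp$ and $(x=y)^\sharp$ express
inclusion and equality of $\pi$-values at $w$. Likewise, $P(\bar x)^\sharp$ holds
at $w$ iff the tuple of $\pi$-values is the tuple $\bar A$ of some block for $P$.
As $\pi$ is onto $\wp(\N)$, both $\theta^\sharp$ and $\mu_1$ hold.

If $a$ has $\pi$-value $[k,\infty)$, then $e\wedge\kappa_a$ holds exactly over
the integers $n\geq k$. This gives $\mu_2$. It also gives $\mu_3$, because the
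$c$- and $d$-neighbors of an integer $n\geq k+1$ are integers $\geq k$. The other
four formulas hold because $\pi$ is a surjective Boolean homomorphism.
\end{proof}

For the converse, suppose $M,w\models\rho(\theta)$ in an arbitrary model. Let
$W_0$ be the set of worlds reachable from $w$ by one or more $c$- or $d$-steps.
For $X\subseteq\sk$, let
\[
v(X)=\{u\in W_0\mid r\text{ has constant truth value on }
\{u'\mid X\subseteq E(u,u')\}\}.
\]
The map $v$ is monotone, and $v(X)$ is the truth set of $\kappa_x$ in $W_0$ when
$x$ has skill set $X$. Let $J_x$ be the range of $Q_x$ in $M$: the supersets of
$C(x)$, its subsets, or all of $\wp(\sk)$. By $\mu_1$, the image $\VV=v[J_x]$ is
the same for all $x\in V$.

Make $\VV$ a structure by reading $\sqsubseteq$ as inclusion. Let
$P(U_1,\dots,U_k)$ hold iff $w$ has a $c$-neighbor all of whose $d$-neighbors
$u$ satisfy $p_P$, and satisfy $q_i$ exactly when $u\in U_i$.

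\begin{lem}[Decoding]\label{lem:dec}
The structure $\VV$ satisfies $\theta$. If $\theta$ implies $\theta_0$, the
numbers of $\VV$ are standard, and $U\mapsto\{n\mid n\eps U\}$ is an order
embedding of $\VV$ into $\wp(\N)$ whose image contains all finite and cofinite
sets.
\end{lem}
\begin{proof}
By the definitions, the translation of an atomic formula holds at $w$ iff that
formula holds in $\VV$ of the $v$-values of the agents' skill sets. No variable
is quantified twice, so each $Q_x$ in $\theta^\sharp$ ranges over $J_x$.
Induction gives $\VV\models\theta$.

Now assume $\theta_0$, and let $U$ be a number of $\VV$. By $\mu_2$ there is a
path $w=u_0,u_1,\dots,u_n$ of $c$- and $d$-steps, with $n\geq1$, such that
$u_n\in U$ and $e$ holds at $u_n$. By symmetry each step can be reversed, and
all $u_i$ lie in $W_0$. In Robinson arithmetic every nonzero number has a
predecessor. So if $U$ were nonstandard, there would be $U_0,\dots,U_n=U$ with
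$\Suc(U_{i-1},U_i)$ for all $i$. Downward induction using $\mu_3$ would show that
$u_i\in U_i$ and that $e$ holds at $u_i$. For $i=0$ this contradicts $\mu_2$.
The remaining assertions follow from $\theta_0$.
\end{proof}

We identify $\VV$ with its image in $\wp(\N)$. The next lemma shows that rich
signatures can force this image to be all of $\wp(\N)$.

\begin{lem}\label{lem:full}
Let $M,w\models\rho(\theta)$, where $\theta$ implies $\theta_0$. Then
$\VV=\wp(\N)$ in each of these cases:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\mu_\cup$ and $\mu_\cap$ hold at $w$;
\item $\mu_\cup$ and $\mu_\downarrow$ hold at $w$, $Q\in\{\dn,\Box\}$, and
$J_a=J_b$;
\item $\mu_\cap$ and $\mu_\uparrow$ hold at $w$, $Q\in\{\up,\Box\}$, and
$J_a=J_b$.
\end{enumerate}
\end{lem}
\begin{proof}
The formula $\mu_\cup$ says that $v(X\cup Y)=v(X)\cup v(Y)$, as sets of worlds,
for $X\in J_a$ and $Y\in J_b$. The formula $\mu_\cap$ says the same of
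intersections. The set $J=J_a\cap J_b$ is a nonempty closed interval of
$\wp(\sk)$.

First, $v[J]=\VV$. This needs proof only in case (i) with $Q\neq\Box$. If
$Q=\up$, then $v(C(b))$ is the least member of $\VV$. For $X\in J_a$, the set
$X\cup C(b)$ thus lies in $J$ and has value $v(X)$. If $Q=\dn$, use
$X\cap C(b)$.

Second, $v$ has the following interpolation property. If $X\subseteq Y$ lie in
$J$, and $U\in\VV$ lies between $v(X)$ and $v(Y)$, then $v(Z)=U$ for some $Z$
with $X\subseteq Z\subseteq Y$. To see this, choose $Z_0\in J$ with $v(Z_0)=U$.
In case (i), take $Z=(Z_0\cap Y)\cup X$. In case (ii), apply $\mu_\downarrow$
with $a$ holding $Y$ and $b$ holding $Z_0$. This gives $Z_1\subseteq Y$ with
$v(Z_1)=U$. As $J$ is downward closed, $Z_1\in J$, and we take $Z=Z_1\cup X$.
Case (iii) is dual.

Now let $A\subseteq\N$. The endpoints $X_0\subseteq Y_0$ of $J$ have values
$\emptyset$ and $\N$. By repeated interpolation, choose
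$X_n\subseteq X_{n+1}\subseteq Y_{n+1}\subseteq Y_n$ with
\[
v(X_n)=A\cap[0,n),\qquad v(Y_n)=A\cup[n,\infty).
\]
These values are finite or cofinite, so they lie in $\VV$. The set
$X=\bigcup_nX_n$ belongs to $J$ and lies between $X_n$ and $Y_n$ for every $n$.
By monotonicity, $v(X)=A$.
\end{proof}

\begin{lem}\label{lem:hard}
Let $\Xi$ contain a quantifier. Satisfiability for $\lang_\Xi$ is
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\Sigma^1_1$-hard if $C\in\Xi$;
\item $\Sigma^2_1$-hard if $C\in\Xi$ and $\Xi$ is rich;
\item $\Pi^0_1$-hard in every case.
\end{enumerate}
\end{lem}
\begin{proof}
Given a $\Sigma^1_1$ or $\Sigma^2_1$ sentence $\exists\bar Z\,\psi$, form
$\theta=\theta_0\wedge\psi'$. Here $\psi'$ treats the $Z_i$ as new predicates,
restricts number variables to $\Num$, lets set variables range over the whole
domain, and reads $\in$ as $\varepsilon$. If the sentence is true, then $\theta$
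holds in a full structure, and Lemma~\ref{lem:enc} satisfies each formula used
in (1) and (2) below. It remains to check the converses.

(1) Use $\rho(\theta)$ with any quantifier $Q\in\Xi$. If it is satisfiable,
Lemma~\ref{lem:dec} gives a structure for $\theta$ with standard numbers. So the
$\Sigma^1_1$ sentence is true.

(2) Under (R1), use $\rho(\theta)\wedge\mu_\cup\wedge\mu_\cap$ with any
quantifier $Q\in\Xi$. Under (R2), use
$\rho(\theta)\wedge\mu_\cup\wedge\mu_\downarrow$, and under (R3), use
$\rho(\theta)\wedge\mu_\cap\wedge\mu_\uparrow$. In the last two cases take
$Q=\Box$ if it is in $\Xi$ or is definable by one of the equivalences
\[
\Box_x\chi\lra\up_x\dn_x\chi,\qquad
\Box_x\chi\lra({=}_\emptyset)_x\up_x\chi.
\]
Otherwise ${\equiv}\in\Xi$. Then take $Q=\dn$ under (R2) or $Q=\up$ under (R3),
and prefix the whole formula by $({\equiv}_a)_b$. Either way, $J_a=J_b$ in the
model where the conjunction is evaluated. If the resulting formula is
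satisfiable, Lemmas~\ref{lem:dec} and~\ref{lem:full} give a structure for
$\theta$ with standard numbers and all sets of numbers. So the $\Sigma^2_1$
sentence is true.

(3) Let $\theta$ instead be a relational first-order sentence without equality,
using only new predicates. Consider $\theta^\sharp\wedge\mu_1$, with $C_{cd}$
replaced by $K_cK_d$. If $\theta$ is satisfiable, it has a model of size $\cont$
and hence holds in a full structure. The model of Lemma~\ref{lem:enc} still
satisfies our formula, because $K_cK_d$ reaches the blocks for $\Num$, where
every index occurs. Conversely, the first paragraph of the proof of
Lemma~\ref{lem:dec} applies with $W_0$ the set of worlds reached by a $c$-step
followed by a $d$-step. This reduces first-order satisfiability, which is
$\Pi^0_1$-complete.
\end{proof}

\subsection{The classification}

\begin{thm}\label{thm:degrees}
Let $\Xi$ contain a quantifier, and let constants be finite sets. Then
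$\logic\Xi$ is
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\Sigma^0_1$-complete if $C\notin\Xi$;
\item $\Pi^1_1$-complete if $C\in\Xi$ and $\Xi$ is not rich;
\item $\Pi^2_1$-complete if $C\in\Xi$ and $\Xi$ is rich.
\end{enumerate}
In particular, $\logic\Xi$ is recursively axiomatizable if and only if
$C\notin\Xi$. The same holds over dataset models.
\end{thm}
\begin{proof}
The upper bounds are Corollary~\ref{cor:re} and Lemmas~\ref{lem:poor}
and~\ref{lem:small}. The lower bounds are Lemma~\ref{lem:hard}. For dataset
models, add the requirement that all $R_x$ be equivalence relations to the
proofs of Lemmas~\ref{lem:small} and~\ref{lem:poor}. It is preserved by
restriction, and Lemma~\ref{lem:unravel} then returns a dataset model. The lower
bounds need no change, since the encoding produces a dataset model and the
decoding applies to all models.
\end{proof}

\begin{cor}\label{cor:ch}
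If $\Xi$ is rich and contains $C$, some $\lang_\Xi$-formula is, provably in ZFC,
satisfiable if and only if the continuum hypothesis holds. If ZFC is
consistent, it does not decide whether the negation of this formula is valid.
\end{cor}
\begin{proof}
The continuum hypothesis holds iff $\wp(\N)$ has a linear order in which every
element has countably many predecessors. A countable family of sets is coded
by a single set, so this is a $\Sigma^2_1$ sentence. Apply the reduction of
Lemma~\ref{lem:hard}(2), whose correctness was proved in ZFC. The last assertion
follows from the independence of the continuum hypothesis \cite{Jech}.
\end{proof}

Table~\ref{tbl:sum} summarizes the results. For the counts, note that $E,+,-$ do
not affect richness. Of the $112$ choices of $D,F,{=},{\equiv}$ and a nonempty
set of quantifiers, $57$ are rich: $28$ with both $D$ and $F$, $14$ with $D$
only, and $15$ with $F$ only.

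\begin{table}[ht]
\centering
\caption{The 1792 logics with a quantifier (finite constants).}\label{tbl:sum}
\smallskip
\begin{tabular}{lccc}
\toprule
&Without $C$&With $C$, not rich&With $C$, rich\\
\midrule
Number of logics&896&440&456\\
Example&$\logic{DEF+-=\equiv\up\dn\Box}$&$\logic{CE+-=\equiv\up\dn\Box}$
&$\logic{CDF\Box}$\\
Validity&$\Sigma^0_1$-complete&$\Pi^1_1$-complete&$\Pi^2_1$-complete\\
Recursively axiomatizable&yes&no&no\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

We have answered the axiomatization question of \cite{LW} for every logic with a
quantifier. Knowability, forgettability, and the de re and de dicto forms of
knowledge defined there share one finitary calculus, which also covers
distributed, mutual and field knowledge. The calculus needs no infinitary rule
and no change to the models or to the range of the quantifiers. With common
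knowledge, no effective calculus is complete. In the rich logics with common
knowledge, even ZFC leaves some validity questions undecided.

Three questions remain. First, derivations in $\ES$ pass through the operators
$K_t$. Each original logic without common knowledge is recursively enumerable,
but we have not given a natural system that stays inside its own language.
Second, our reductions use several quantified agents, and we have not
determined the least number needed for each degree. Third, \cite{LW} also
considers fuzzy skill sets and lattices of skills. Lemma~\ref{lem:quotient}
depends on extending homomorphisms into finite Boolean algebras, and we do not
know for which other skill lattices a comparable completeness theorem holds.

\end{document}
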